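\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\paragraph}[1]{\medskip \noindent{\bf #1.}}

\title{Tracking the Second Moment without Extra Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constant number of AMS counters estimate $F_2$ at the end of a stream, but the best
known algorithms that are correct at all $m$ times keep $\Theta(\log\log m)$ of them.  We
ask how much accuracy must be given up to avoid the extra copies.  In the cash register
model, with $m$ polynomial in the universe size and any $D$ between a constant and
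$\log\log m$, we show that the space needed to track $F_2$ within a factor $D$ is
$\Theta(\log m\log\log m/D)$ bits, whereas the best linear sketch takes
$\Theta(\log m\log\log m/\log D)$ bits.  In particular, with $O(\log m)$ bits the optimal
factor is $\Theta(\log\log m)$, and for linear sketches it is $(\log m)^{\Theta(1)}$.  The
gap widens as the failure probability decreases.  For failure probability $1/m$, we obtain
a factor $O(\log m)$ with $O(\log m\log\log m)$ bits, while a linear sketch of this size
must lose a factor $m^{\Omega(1/\log\log m)}$.
\end{abstract}

\section{Introduction}
A streaming algorithm with a {\em one-shot} guarantee has to be right once, at the end of
the stream.  A {\em tracking} algorithm has to be right after every item.  The usual way
to get the second guarantee from the first is to keep many copies of a sketch and report
their median.  Huang, Tai and Yi \cite{hty} observed that in the absence of deletions one
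can do better than a union bound over all times, and later work
\cite{bciw,bptree,bdn} reduced the number of copies for $F_2$ to $O(\log\log m)$.  At a
fixed high accuracy, linear sketches cannot do with less \cite{hty}.  In this paper we fix
the memory instead of the accuracy.  If we can only afford the space of a one-shot
algorithm, how well can we track?  And is a linear sketch still the best use of that space?

We work in the {\em cash register model}.  The stream $a_1,a_2,\dots$ has at most $m$
items from $[n]$, and $f^t$ is the frequency vector of the first $t$ items.  We write
$\|\cdot\|$ for the Euclidean norm, so $F_2(f)=\|f\|^2$.  An algorithm {\em $D$-tracks}
$F_2$ with failure probability $\delta\le 1/2$ if, on every stream, its outputs $Z_t$ satisfy
\[
\Pr\left[\,F_2(f^t)/D\le Z_t\le F_2(f^t)\text{ for all }t\,\right]\ge 1-\delta .
\]
As in \cite{hty}, a {\em linear sketch} maintains $Af^t$ for a random matrix $A$ and
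computes its answer from this vector.  Logarithms are to base 2, $n$ and $m$ are known
and sufficiently large, and throughout the paper
\[
w=\log(nm),\qquad L=\log(1/\delta)+\log\log m .
\]

\paragraph{Our results}
For $m=n^{\Theta(1)}$ and constant $\delta$ we answer both questions up to constants.  In
the following table, $D$ lies between an absolute constant $D_0$ and $\log\log m$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & all algorithms & linear sketches\\ \hline
bits needed for factor $D$ & $\Theta(\log m\log\log m/D)$ & $\Theta(\log m\log\log m/\log D)$\\
best factor with $O(\log m)$ bits & $\Theta(\log\log m)$ & $(\log m)^{\Theta(1)}$
\end{tabular}
\end{center}
Thus linear sketches are asymptotically suboptimal as soon as $D$ is unbounded.  More
generally, let $m=n^{\Theta(1)}$ and $L\le m^{o(1)}$.  For any fixed $\eta>0$ and
$D_0\le D\le\min\{L,\log^{1-\eta}m\}$, the two space bounds are
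\[
\Theta\left(\frac{L\log m}{D}\right)\qquad\text{and}\qquad
\Theta\left(\frac{L\log m}{\log D}\right).
\]
For $D$ up to $\min\{L,\log m\}$, the first is determined within a factor
$O(\log\log m)$.  When $\delta\le 1/\log m$ the lower bounds use only the last output, so
the same trade-offs hold for one-shot estimation.

Section~\ref{sec:upper} gives the non-linear algorithm.  It keeps many AMS counters
\cite{ams}, but cuts the stream into segments and shows each segment to only one of them.
An idle counter can be stored with very few bits, so all the counters together fit into
about the space of one.  Section~\ref{sec:linupper} gives the best linear sketch.  Both
algorithms are explicit, and their space includes their random seeds.  The matching lower
bounds are in Sections~\ref{sec:gap}--\ref{sec:linlower}.  The bound for linear sketches
holds for every algorithm whose state does not depend on the order of the items, so any
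algorithm with our trade-off has to make use of the order.

The best earlier upper bound that we know of is $O(wL)$ bits, which gives any constant
factor \cite{bptree}.  On the lower bound side, \cite{hty} proved
$\Omega(\log m\log\log m)$ for linear sketches with small constant error.  For one-shot
$(1\pm\eps)$-estimation by arbitrary algorithms, Braverman and Zamir \cite{bz} proved
$\Omega(\eps^{-2}\log n)$ when $\eps$ is not too small, and Swartworth, Woodruff and Zhou
\cite{swz} added the factor $\log(1/\delta)$.  Our general lower bound builds on their
ideas, and what is new in it is the dependence on $D$.  Large approximation factors were
studied for deterministic algorithms by Chakrabarti and Kale \cite{ck}, and for randomized
ones by Li, Lin, Woodruff and Zhang \cite{llwz}.  The latter showed that, with deletions
and constant $\delta$, even a polynomial factor saves no space for $F_2$.  Non-linear
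algorithms were known to save space for $F_p$ with $p<1$, by way of approximate counting
\cite{jw}.  We are not aware of an earlier saving for $F_2$ on unrestricted cash register
streams with $m=n^{\Theta(1)}$.

\section{Tracking problem of $F_2$}
\label{sec:upper}
For $2\le x\le w$, let $\lambda(x)=\lceil \log x/\log(2+w/x)\rceil$.  This is a
nondecreasing function.  It is at most $\lceil 1/\eta\rceil$ when $x\le w^{1-\eta}$, and it
is always at most $\lceil\log w\rceil$.

\begin{theorem}
\label{thm:upper}
There is a constant $D_0$ such that, for $D_0\le D\le w$, one can $D$-track $F_2$ with
failure probability $\delta$ using $O(\lambda(D)\lceil L/D\rceil w)$ bits.
\end{theorem}

The absence of deletions enters through the inequality
\begin{equation}
\label{eq:super}
\Big\|\sum_j x^j\Big\|^2\ge\sum_j\|x^j\|^2\qquad\text{for nonnegative vectors }x^j .
\end{equation}
Suppose that we cut the stream into segments of small norm and deal the segments at
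random to $K$ counters.  By \eqref{eq:super}, most counters receive a vector of norm
$O(\|f\|/\sqrt K)$.  Since the segments are small, most counters also receive a vector of
norm $\Omega(\|f\|/K)$.  The median counter therefore determines $F_2$ within a factor
$O(K)$, except with probability $2^{-\Omega(K)}$.  A counter is rounded once per segment,
so the number of bits it needs while idle is only logarithmic in the number of segments.
To find the cuts we need to track $F_2$, but a much cruder factor is enough for that.

We carry this out for a threshold version of the problem.  Let $\theta\ge1$ be a power of
two.  An {\em alarm} with threshold $\theta$ and {\em slack} $\gamma\ge1$ reads a stream
and may {\em ring} after any item, at which point it stops.  A run is {\em correct} if
the alarm does not ring while $\|f^t\|<\theta$, and has rung by time $t$ whenever
$\|f^t\|\ge\gamma\theta$.  In a correct run, the items read by the alarm have norm at most
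$\gamma\theta+1\le2\gamma\theta$.  We say that {\em $(\gamma,\delta,S)$-alarms exist} if for
every threshold there is an $S$-bit alarm with slack $\gamma$ that is correct on every
stream with probability at least $1-\delta$.  An alarm with $\theta>m$ never needs to
ring, so we assume $\theta\le m$.

The following lemma is the core of the proof.

\begin{lemma}
\label{lem:main}
For every sufficiently large power of four $B\le w$, there exist
$(O(\sqrt B),\,2^{-B/32},\,O(\lambda(B)w))$-alarms.
\end{lemma}

We first describe the counters.  A {\em chain} is a sequence of vectors
$0\le v^1\le v^2\le\dots\le v$, ordered coordinatewise, with last element $v$.  Given
$\Gamma\ge 1$, a vector $u$ is {\em good} for the chain if
\[
|\ip{u}{v}|\ge\|v\|\qquad\text{and}\qquad\max_t|\ip{u}{v^t}|\le\Gamma\|v\| .
\]
A single nonnegative vector counts as a chain.

\begin{lemma}
\label{lem:rows}
There is an integer constant $c_1\ge1$ with the following property.  For integers $K\ge1$
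and $b\ge18$, put $\Gamma=2^{c_1b}$.  There are random integer vectors
$u^1,\dots,u^K\in[-\Gamma,\Gamma]^n$, whose entries can be computed from a seed using
$O(\log n+Kb)$ bits in total, such that for any $K$ fixed chains
\[
\Pr\left[u^j\text{ is not good for the $j$-th chain for at least }K/8\text{ indices }j\right]
\le2^{-Kb/16}.
\]
\end{lemma}

This follows from standard tools, and the proof is in Appendix~\ref{app:rows}.  From now
on, $\Gamma$ always denotes $2^{c_1b}$.  Using the vectors directly gives an alarm with large slack.

\begin{lemma}
\label{lem:base}
For $K\ge1$ and $b\ge18$, there exist $(2\Gamma,\,2\cdot2^{-Kb/16},\,O(K(w+b)))$-alarms.
\end{lemma}
\begin{proof}
Maintain all $\ip{u^j}{f^t}$, and ring when at least half of them exceed $\Gamma\theta$ in
absolute value.  Apply Lemma~\ref{lem:rows} to the chain of all $f^t$ with
$\|f^t\|<\theta$, and again to the first $f^t$ with $\|f^t\|\ge2\Gamma\theta$.
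\end{proof}

The next lemma uses one alarm to build another.  The old slack affects the space only
through its logarithm, and it does not affect the new slack at all.

\begin{lemma}
\label{lem:step}
Suppose $(\gamma',\delta',S')$-alarms exist, where $\gamma'$ is a power of two.  Let $K$ be
a power of four, $b\ge18$, and $N=4K\gamma'^2$.  Then $(\gamma,\delta,S)$-alarms exist with
\[
\gamma=16\,\Gamma\sqrt K,\qquad \delta=N\delta'+3\cdot2^{-Kb/16},\qquad
S=S'+O(w+K(b+\log N)).
\]
\end{lemma}
\begin{proof}
If $\theta\le\gamma$, we ring after $\theta^2$ items.  This is always correct, because
$\sqrt t\le\|f^t\|\le t$.  So assume $\theta>\gamma$, and put
\[
\ell=\theta/\sqrt K,\qquad\theta'=\ell/(2\gamma'),\qquad q=\max\{1,\ell/N\}.
\]
These are powers of two, $\ell>1$, and $N\theta'^2=\theta^2$.

\smallskip\noindent{\em The algorithm.}
We run the old alarm with threshold $\theta'$.  Each time it rings, a segment is
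{\em completed}, and we restart the old alarm with fresh randomness on the rest of the
stream.  If $\theta'<1$, every item is instead a segment of its own.

We keep $K$ counters, initially zero.  At the start of a segment, we assign it to a fresh
uniformly random $j\in[K]$.  For each item $i$ of the segment, we add $u^j_i$ to counter
$j$.  At the end of the segment, we round this counter toward zero to a multiple of $q$.
As soon as a counter exceeds $3\Gamma\ell$ in absolute value, it is {\em marked} and is
never updated again.  The new alarm rings when at least $K/2$ counters are marked, or when $N$
segments have been completed.

An idle unmarked counter is a multiple of $q$ of absolute value at most $3\Gamma Nq$, so
it takes $O(b+\log N)$ bits.  The one active counter takes $O(w+b)$ bits.  Together with
the seed and the number of completed segments, this gives the space bound.

\smallskip\noindent{\em Setting up the analysis.}
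We let the segmentation and the assignment continue until $N$ segments are completed or
the stream ends, even if the new alarm has already rung.  Then the segmentation, the assignment
choices and the vectors $u^j$ are independent.  Except with probability $N\delta'$, all
runs of the old alarm are correct.  Fix such a segmentation.  Every segment has norm at
most $\ell$, and every completed segment has norm at least $\theta'$.

Let $x^j_t$ be the frequency vector of the items up to time $t$ that are assigned to $j$.
One rounding changes a counter by at most $q-1\le\ell/N$.  Hence, until it is marked,
counter $j$ differs from $\ip{u^j}{x^j_t}$ by at most $\ell$.

\smallskip\noindent{\em The alarm is not early.}
Let $t_0$ be the last time with $\|f^{t_0}\|<\theta$.  By \eqref{eq:super}, fewer than $N$
segments are completed by then.  Again by \eqref{eq:super},
$\sum_j\|x^j_{t_0}\|^2<K\ell^2$, so fewer than $K/4$ indices have $\|x^j_{t_0}\|>2\ell$.
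Fix the assignment and apply Lemma~\ref{lem:rows} to the chains $(x^j_t)_{t\le t_0}$.  If
$\|x^j_{t_0}\|\le2\ell$ and $u^j$ is good, counter $j$ stays within
$2\Gamma\ell+\ell\le3\Gamma\ell$.  So, except with probability $2^{-Kb/16}$, fewer than
$3K/8$ counters are marked by time $t_0$.

\smallskip\noindent{\em The alarm is not late.}
Suppose there is a first time $t_1$ at which $x=f^{t_1}$ has norm at least $\gamma\theta$.  We may assume
that fewer than $N$ segments are completed by then.  Let $v_1,v_2,\dots$ be the frequency
vectors of the segments up to time $t_1$, and let $p_s=\ip{v_s}{x}/\|x\|$.  Then
$0\le p_s\le\ell$ and $\sum_sp_s=\|x\|$.  Let $P_j$ be the sum of $p_s$ over the segments
assigned to $j$.  We have
\[
\|x^j_{t_1}\|\ge P_j\qquad\text{and}\qquad\E P_j=\|x\|/K\ge16\Gamma\ell .
\]
Call $j$ {\em starved} if $P_j<8\Gamma\ell$.  For a fixed set $J$ of at least $K/4$
indices, $\sum_{j\in J}P_j$ is a sum of independent variables in $[0,\ell]$ with mean at
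least $4\Gamma K\ell$.  If all of $J$ is starved, this sum is below half its mean, which by the
Chernoff bound has probability at most $e^{-\Gamma K/2}$.  Therefore fewer than $K/4$
indices are starved, except with probability $2^Ke^{-\Gamma K/2}\le2^{-Kb/16}$.

Now fix the assignment and apply Lemma~\ref{lem:rows} to the vectors $x^j_{t_1}$.  If $j$
is not starved and $u^j$ is good, then $|\ip{u^j}{x^j_{t_1}}|\ge8\Gamma\ell$, so counter $j$
has been marked.  Except with a further probability $2^{-Kb/16}$, this holds for more than
$5K/8$ indices, and the alarm has rung.
\end{proof}

We obtain Lemma~\ref{lem:main} by moving gradually from few counters with large $b$ to
many counters with constant $b$, keeping the product $Kb$ fixed.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $R$ be the smallest power of four that is at least $2+w/B$, so that $RB=O(w)$.  Let
$\kappa$ be a large constant power of four, and assume $B>64\kappa$.  Define
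\[
K_i=\min\{\kappa R^i,\,B/64\},\qquad b_i=B/K_i ,
\]
and let $d$ be the first index with $K_d=B/64$.  Then $1\le d\le\lambda(B)$.  Apply
Lemma~\ref{lem:base} with $(K_0,b_0)$, and then Lemma~\ref{lem:step} with
$(K_1,b_1),\dots,(K_d,b_d)$ in turn.  Since $b_d=64$, the final slack is $O(\sqrt B)$.

The value of $N$ in step $i$ satisfies $\log N_i\le2c_1b_{i-1}+2\log B+10$.  The $b_i$
decrease geometrically from $B/\kappa$, so for large $\kappa$ and $B$,
\[
\sum_{i=1}^d\log N_i\le 3c_1B/\kappa+O(\log^2B)\le B/64 .
\]
The failure probability is thus at most $3(d+1)2^{-B/16}\prod_iN_i\le2^{-B/32}$.

The first alarm takes $O(w)$ bits.  Since $K_ib_{i-1}\le RB=O(w)$, step $i$ adds
$O(w+K_i\log B)$ bits.  The total is $O(dw+B\log B)$.  Finally,
$\log B\le\lambda(B)\log(2+w/B)\le2\lambda(B)w/B$, which gives the claimed space.
\end{proof}

For the last step we use the familiar device of discarding a prefix of small norm and
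starting afresh.  It lets us run only one alarm at a time.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $B=\Theta(D)$, $B\le D$, so that the slack $\gamma$ in Lemma~\ref{lem:main}
satisfies $64\gamma^2\le D$.  Run an odd number $k$ of independent copies of that alarm,
and ring once a majority have rung.  The result is correct whenever a majority of the
copies are, so it fails with probability at most $2^k2^{-Bk/64}\le2^{-Bk/128}$.  For some
$k=O(\lceil L/D\rceil)$ this is at most $\delta/(\log m+2)$.

We run such alarms with thresholds $2^0,2^1,2^2,\dots$ one after another, each starting
where the previous one rang.  As long as they are correct, at most $\log m+2$ of them are
started, so all are correct with probability at least $1-\delta$.  In that case, if $j$
alarms have rung by time $t\ge1$, then
\[
2^{j-1}\le\|f^t\|\le\sum_{i=0}^j2\gamma2^i<8\gamma\cdot2^{j-1}.
\]
We output $Z_t=4^{j-1}$.
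\end{proof}

\section{Tracking problem for linear sketches}
\label{sec:linupper}
A linear sketch can also profit from a larger factor, but only through the parameter $b$
of Lemma~\ref{lem:rows}.  The proof uses epochs, as in \cite{hty,bciw,bdn}.

\begin{theorem}
\label{thm:linupper}
For $D_0\le D\le m$, there is a linear sketch that $D$-tracks $F_2$ with failure
probability $\delta$ using $O(\lceil L/\log D\rceil w)$ bits.
\end{theorem}
\begin{proof}
Take the largest $b$ with $64\Gamma^2\le D$, so that $b=\Theta(\log D)$.  The rows of the
sketch are $u^1,\dots,u^K$.  We output $Y_t^2/(4\Gamma^2)$, where $Y_t$ is the median of
the values $|\ip{u^j}{f^t}|$.

The first epoch starts at time 1.  If an epoch starts at time $s$, the next one starts at
the first $t$ with $\|f^t-f^s\|>\|f^s\|/(2\Gamma)$.  By \eqref{eq:super}, $F_2$ grows by a
factor $1+1/(4\Gamma^2)$ from one start to the next, so there are $O(\Gamma^2\log m)$ epochs.

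Fix an epoch, and apply Lemma~\ref{lem:rows} to $f^s$ and to the chain of differences
$f^t-f^s$ within the epoch.  Except with probability $2\cdot2^{-Kb/16}$, more than $3K/4$
rows are good for both.  Each such row satisfies
$\|f^s\|/2\le|\ip{u^j}{f^t}|\le2\Gamma\|f^s\|$ throughout the epoch.  Since
$\|f^s\|\le\|f^t\|\le2\|f^s\|$, we get $\|f^t\|/4\le Y_t\le2\Gamma\|f^t\|$, as required.  A
union bound over the epochs shows that $K=O(\lceil L/b\rceil)$ rows are enough.
\end{proof}

\section{A gap problem}
\label{sec:gap}
In the lower bounds, an algorithm may read the current time and an unlimited random string
for free.  It uses $S$ bits if it has at most $2^S$ states between consecutive items.  It
is {\em order-oblivious} if, for each random string, its state depends only on the
frequency vector of the items read so far.  Every linear sketch is order-oblivious, also
when its counters are reduced modulo arbitrary integers.

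In the problem $\Gap(T,D)$, an algorithm reads a stream and then answers ``small'' or
``large''.  It errs if it says ``large'' when $F_2\le T$, or ``small'' when $F_2>4DT$.
The following lemma reduces both lower bounds to this problem.  As in \cite{hty}, the hard
stream has phases of geometrically increasing weight.

\begin{lemma}
\label{lem:phases}
Let $\pi$ be a distribution on streams of length at most $\sqrt m$ with
$\E_\pi F_2\le2^LT$.  Suppose every deterministic $S$-bit algorithm errs on $\Gap(T,D)$
with probability greater than $2^{-L/4}$ under $\pi$.  Then no $S$-bit algorithm
$D$-tracks $F_2$ with failure probability $\delta$.  The same holds if both statements are
restricted to order-oblivious algorithms.
\end{lemma}
\begin{proof}
Suppose there is such a tracker, and let $p=2^{-L/4}=(\delta/\log m)^{1/4}$.  If
$\delta\le1/\log m$, then $\delta\le p$.  Comparing the last output with $T$ and fixing the
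best random string gives a contradiction.

Otherwise $\E_\pi F_2\le T\log^2m$.  Let $R=\lfloor(\log m)^{1/3}\rfloor$ and $\rho=2^R$.
In phase $j=1,\dots,R$, we draw an independent stream from $\pi$ and repeat each of its
items $\rho^j$ times.  The total length is at most $2\rho^R\sqrt m\le m$.  Call a draw
{\em tame} if its norm, before the repetition, is at most $\rho\sqrt T/2$.  By Markov's
inequality, all the draws are tame with probability at least $3/4$.

If the first $j-1$ draws are tame, then the first $j-1$ phases have total norm at most
$\rho^j\sqrt T$.  At the end of phase $j$, the second moment is therefore at most
$4\rho^{2j}T$ if the $j$-th draw has $F_2\le T$, and it exceeds $4D\rho^{2j}T$ if the draw has
$F_2>4DT$.  Fix the random string and the first $j-1$ draws.  Comparing the output at the
end of phase $j$ with $4\rho^{2j}T$ is then a deterministic $S$-bit algorithm for
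$\Gap(T,D)$ on the $j$-th draw, and it is order-oblivious if the tracker is.  So the
tracker errs in phase $j$ with conditional probability greater than $p$.

With probability at least $1-\delta-1/4\ge1/4$, the first $j-1$ draws are tame and the
tracker has made no error during them.  Hence its first error falls in phase $j$ with
probability at least $p/4$.  Summing over $j$ gives $\delta\ge Rp/4$.  This is impossible,
since $R/4>(\log m)^{1/4}$ for large $m$.
\end{proof}

\section{Lower bound of tracking $F_2$ for arbitrary algorithms}
\label{sec:lower}
\begin{theorem}
\label{thm:lower}
Let $z=\min\{n,m\}$, and suppose $2\le D\le L\le z^{1/50}$.  Any algorithm that $D$-tracks
$F_2$ with failure probability $\delta$ uses $\Omega((L/D)\log z)$ bits.
\end{theorem}

We plant many copies of a random string in a random stream.  The use of strings of many
different lengths, and the chain rule over these lengths, come from \cite{bz}.  The idea of
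planting in only a constant fraction of the places comes from \cite{kpw,swz}.  We divide
the stream into $K=\Theta(L)$ parts and show that planting inside one part usually goes
unnoticed.  It follows that with probability $2^{-O(K)}$ it goes unnoticed in half of the
parts at once.

Write $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$.  Recall that $\TV(p,q)\le H(p,q)$, and
that $H^2(p,q)$ is at most the Kullback--Leibler divergence in either order.  We need a weak
form of the subadditivity of $H^2$ \cite{jayram,fhqr}, which we prove in
Appendix~\ref{app:chains}.

\begin{lemma}
\label{lem:chains}
Let $P$ and $Q$ be the laws of two finite Markov chains $M_0,M_1,\dots$ with the same
initial state and with transition kernels $P_i$ and $Q_i$.  Then
\[
\TV(P,Q)\le\frac1{100}+10^4\,\E_P\sum_iH^2\big(P_i(M_{i-1},\cdot),\,Q_i(M_{i-1},\cdot)\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
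Round $D$ up to a power of two, so that $D\le2L$.  Let $h$ and $K$ be the largest powers
of two with $2h\le\sqrt z$ and $K\le L/8$.  Let $\mathcal Y$ be the set of powers of two in
$[h^{1/2},h^{3/4}]$, so $|\mathcal Y|=\Omega(\log z)$.  Put $T=32h$.

\smallskip\noindent{\em The distribution.}
Under $\nu$, the items $X_1,\dots,X_{2h}$ are independent and uniform in $[n]$.  Then
$\E F_2\le4h$, so $F_2\le T$ with probability at least $7/8$.

Choose $y\in\mathcal Y$ and then an offset $o\in\{0,\dots,2y-1\}$, both uniformly.  Divide the
positions $o+1,\dots,o+h$ into $K$ consecutive {\em parts}, each made of $g$ {\em blocks} of
length $2y$.  Divide the first half of each block into $r$ {\em slots} of length $y/r$.  Here
\[
g=\frac{h}{2yK},\qquad r=\frac{h}{2^{12}Dy},
\]
and our assumptions make $g$, $r$ and $y/r$ positive integers.  Choose a uniform string
$\alpha\in[n]^{y/r}$.  For $J\subseteq[K]$, the distribution $\nu_J$ is obtained from $\nu$ as
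follows.  In each block of each part in $J$, independently pick a uniform slot and
overwrite it with $\alpha$.  If $|J|\ge K/2$, there are between $h/(4y)$ and $h/(2y)$ copies
of $\alpha$, so always
\[
F_2\ge\Big(\frac h{4y}\Big)^2\frac yr=256Dh>4DT .
\]
Also, $\E F_2\le 2\cdot4h+2(h/2y)^2(2y/r)=O(DT)$, which is at most $2^LT$.  The distribution
$\pi$ is $\nu$ with probability $1/2$.  Otherwise it is $\nu_J$ for a uniformly random $J$ with
$|J|\ge K/2$.

Fix a deterministic algorithm with $S\le c(L/D)\log z$ bits, where $c$ is a small
constant.  Let $M_e$ be its state after $e$ items.  We show that it errs on $\Gap(T,D)$
with probability greater than $2^{-L/4}$, and then Lemma~\ref{lem:phases} finishes the proof.

\smallskip\noindent{\em One block.}
For $e\ge2y$, consider the following mutual information under $\nu$:
\[
I(e,y)=I\big(X_{e-2y+1},\dots,X_{e-y}\,;\,M_e\mid X_1,\dots,X_{e-2y}\big).
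\]
For fixed $e$, the intervals $(e-2y,e-y]$ are disjoint for different $y\in\mathcal Y$.  By
the chain rule, $\sum_yI(e,y)\le I(X_1,\dots,X_e;M_e)\le S$.  Given $y$, the last position
$e$ of a uniformly random block with a uniformly random offset is uniform on $h$ values in
$[2y,2h]$.  Averaging over $y$, $o$ and the block, we get
\begin{equation}
\label{eq:info}
\E\, I(e,y)\le 2S/|\mathcal Y| .
\end{equation}

Consider the block ending at $e$, and condition on the items before it.  Let $p$ be the law
of $M_e$ under $\nu$.  Let $q_\alpha$ be its law when a random slot of this block is
overwritten with $\alpha$.  Thus $q_\alpha$ is the average, over the $r$ slots, of the law of
$M_e$ under $\nu$ given that the slot equals $\alpha$.  By convexity, the mean divergence of
$q_\alpha$ from $p$ is at most the average information between one slot and $M_e$.  The slots are
independent, so these $r$ informations add up to at most the information between the
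first half of the block and $M_e$.  Averaging over $\alpha$ and the earlier items gives
\begin{equation}
\label{eq:block}
\E\, H^2(p,q_\alpha)\le I(e,y)/r .
\end{equation}

\smallskip\noindent{\em One part.}
Given $(y,o,\alpha)$, let $P_k$ and $Q_k$ be the kernels that take the state at the start
of part $k$ to the state at its end, without and with planting.  Let
$\tau_k=\TV(P_k(\mu,\cdot),Q_k(\mu,\cdot))$, where $\mu$ is the random state at the start of
part $k$ under $\nu$.  Apply Lemma~\ref{lem:chains} to the states at the block boundaries of
this part, and use \eqref{eq:info} and \eqref{eq:block}.  Since $g/r=2^{11}D/K$,
\[
\frac1K\sum_{k=1}^K\E\,\tau_k\le\frac1{100}+10^4\cdot\frac{2^{11}D}K\cdot\frac{2S}{|\mathcal Y|}
\le\frac1{16}
\]
when $c$ is small enough.

\smallskip\noindent{\em All the parts.}
Run the algorithm on $\nu$.  If it moves from $\mu$ to $\mu'$ during part $k$, we
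{\em flag} this part with probability $\min\{1,Q_k(\mu,\mu')/P_k(\mu,\mu')\}$, using fresh
coins.  Given $\mu$, the part is left unflagged with probability exactly $\tau_k$.  By
Markov's inequality, at least $K/2$ parts are flagged with probability at least $7/8$.

Let $\mathcal E$ be the event that the algorithm answers ``small''.  The probability of moving
from $\mu$ to $\mu'$ and flagging part $k$ is at most $Q_k(\mu,\mu')$.  The probability of
making this move and not flagging is at most $P_k(\mu,\mu')$.  Multiplying along sequences of
states and summing, we obtain for every $J$
\[
\Pr\left[\mathcal E\text{ occurs and the set of flagged parts is }J\right]\le\nu_J(\mathcal E).
\]
Hence $\sum_{|J|\ge K/2}\nu_J(\mathcal E)\ge\nu(\mathcal E)-1/8$.  Writing $x_+=\max\{x,0\}$, the
error probability under $\pi$ is at least
\[
\tfrac12\big(\tfrac78-\nu(\mathcal E)\big)_++\tfrac12\,2^{-K}\big(\nu(\mathcal E)-\tfrac18\big)_+
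\ge\tfrac38\,2^{-K}>2^{-L/4}.\qedhere
\]
\end{proof}

\section{Lower bound of tracking $F_2$ for linear sketches}
\label{sec:linlower}
\begin{theorem}
\label{thm:linlower}
There is a constant $c>0$ such that the following holds whenever $2\le D\le2^{cL}$ and
$DL\le c\min\{n,m^{1/10}\}$.  Any order-oblivious algorithm, and in particular any linear
sketch, that $D$-tracks $F_2$ with failure probability $\delta$ uses
$\Omega(L\log m/\log D)$ bits.
\end{theorem}

The idea is that about $k\log m$ bits can hold only about $k$ linear constraints.  In
dimension $N=\Theta(Dk)$, the all-ones vector agrees on these constraints with some
nonnegative $k$-sparse vector, whose second moment is $\Omega(D)$ times larger.  After rounding, there
are only $D^{O(k)}$ candidates for the sparse vector, so we can guess it without knowing the
sketch.  Studying an algorithm through the differences of inputs that it confuses goes back
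to \cite{ganguly,lnw}, and short such differences are used in \cite{lifting} to pass from
integer to real inputs.

\begin{lemma}
\label{lem:sparse}
There is a constant $c_2\ge1$ with the following property.  Let $D\ge2$, let $k\ge2$ be an
integer, and suppose that $N=150\lceil D\rceil k$ and $B=\lfloor m^{1/10}\rfloor$ satisfy
$N\le\min\{n,B\}$.  Then there are $T$ and a distribution $\pi$ on streams of length at most
$\sqrt m$ with $F_2\le3NT$, under which every deterministic order-oblivious algorithm with
$S\le(k-2)\log(B+1)$ bits errs on $\Gap(T,D)$ with probability at least $D^{-c_2k}$.
\end{lemma}
\begin{proof}
We use only the items in $[N]$ and identify streams with their frequency vectors.  Let
$M=2N^2B$ and $T=9M^2N$.  Let $\nu_0$ be uniform on the cube $\{2M,\dots,3M-1\}^N$, where
$F_2\le T$.

A {\em pattern} is a pair $(I,y)$, where $I\subseteq[N]$ has size $k$ and $y$ is a nonnegative
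integer vector supported on $I$ with $N-k\le\|y\|_1\le N$.  The number of patterns is at most
$\binom Nk\binom{N+k}k=D^{O(k)}$.  The {\em box} of a pattern consists of the integer vectors
$x$ with
\[
M-NB\le x_i-My_i<
\begin{cases}2M+NB&\text{if }i\notin I,\\ 3M+NB&\text{if }i\in I.\end{cases}
\]
It has at most $2^k(M+2NB)^N\le e\,2^kM^N$ points.  Each of them satisfies
\[
F_2(x)\ge M^2\|y\|^2\ge\frac{M^2(N-k)^2}{k}\ge\frac{M^2N^2}{4k}>4DT .
\]
It also satisfies $\|x\|_1\le5MN\le\sqrt m$, and hence $F_2(x)\le3NT$.  Let $\nu_1$ choose a
uniform pattern and then a uniform point of its box, and let $\pi=(\nu_0+\nu_1)/2$.

Fix an algorithm, and let $\psi(x)$ consist of its state on $x$ together with $\|x\|_1$.
The answer is a function of $\psi(x)$.  Since equal states remain equal when the same items
are appended,
\begin{equation}
\label{eq:append}
\psi(x)=\psi(x')\quad\Longrightarrow\quad\psi(x+x'')=\psi(x'+x'')\quad\text{for integer }x''\ge0 .
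\end{equation}
A {\em move} is a difference $x-x'$ with $x,x'\in\{0,\dots,B\}^N$ and $\psi(x)=\psi(x')$.  By
\eqref{eq:append}, adding a move to a vector whose coordinates are all at least $B$ does not
change $\psi$.

Let $V\subseteq\mathbb R^N$ be the span of the moves, and let $k'$ be its codimension.  Choose
$k'$ coordinate vectors that span a complement of $V$.  Then $\psi$ is injective on the points
of $\{0,\dots,B\}^N$ supported on those coordinates.  Thus
$(B+1)^{k'}\le2^S(NB+1)\le(B+1)^k$, so $k'\le k$.

The coordinates of every move sum to zero.  Hence $\{v\ge0: v-\mathbf 1\in V\}$ is a nonempty
polytope on which $\|v\|_1=N$.  Apart from nonnegativity it is defined by $k'$ equations, so
it has a vertex $v$ with at most $k$ nonzero coordinates.  Let $y=\lfloor v\rfloor$, and let
$I$ be a set of size $k$ containing the support of $v$.  Then $(I,y)$ is a pattern.

The negative of a move is a move, so we can write $M(v-\mathbf 1)=\sum_i\beta_ig_i$ with at
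most $N$ moves $g_i$ and coefficients $\beta_i\ge0$.  Put $u=\sum_i\lfloor\beta_i\rfloor g_i$,
so that $\|u-M(v-\mathbf 1)\|_\infty\le NB$.  For every $x$ in the cube, $x+u$ therefore lies in the box of
$(I,y)$.

We claim that $\psi(x+u)=\psi(x)$.  Walk from $x$ to $x+u$ through the points
$x+\sum_i\lfloor s\beta_i\rfloor g_i$ as $s$ increases from 0 to 1, adding one move at a time
when several coefficients increase together.  Each point of the walk is within
$\ell_\infty$-distance $NB$ of some $x+sM(v-\mathbf 1)$, whose coordinates are at least $M$.
As $M-NB\ge B$, no step changes $\psi$.  This proves the claim.

So $x\mapsto x+u$ maps the cube injectively into one of the boxes and preserves the answer.
If $\mathcal E$ is the event that the answer is ``small'', then
$\nu_1(\mathcal E)\ge D^{-O(k)}\nu_0(\mathcal E)$.  The error probability is
$\frac12(1-\nu_0(\mathcal E))+\frac12\nu_1(\mathcal E)\ge D^{-O(k)}$.
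\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linlower}]
Let $k=\lfloor L/(5c_2\log D)\rfloor$.  For small enough $c$, we have $k\ge4$,
$N\le300DL\le\min\{n,B\}$ and $3N\le2^L$.  Also $D^{-c_2k}>2^{-L/4}$.  By
Lemmas~\ref{lem:sparse} and~\ref{lem:phases}, the algorithm uses more than
$(k-2)\log(B+1)=\Omega(L\log m/\log D)$ bits.
\end{proof}

\paragraph{Remarks}
We have not optimized $D_0$, which is large.  Our bounds for arbitrary algorithms differ by
the factor $\lambda(D)$, which is unbounded only when $D=w^{1-o(1)}$, and we do not know the
trade-off for $D\gg w$.  Both matter only when $\delta$ is very small.  In particular, we leave
open whether $O(\log m)$ bits can give a factor $O(\log m)$ with failure probability $1/m$.

\begin{thebibliography}{99}

\bibitem{ams}
N.~Alon, Y.~Matias, and M.~Szegedy.
The space complexity of approximating the frequency moments.
{\em J. Comput. Syst. Sci.}, 58(1):137--147, 1999.

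\bibitem{bdn}
J.~B{\l}asiok, J.~Ding, and J.~Nelson.
Continuous monitoring of $\ell_p$ norms in data streams.
In {\em APPROX/RANDOM}, 2017. arXiv:1704.06710.

\bibitem{bz}
M.~Braverman and O.~Zamir.
Optimality of frequency moment estimation.
In {\em STOC}, 2025.

\bibitem{bptree}
V.~Braverman, S.~R. Chestnut, N.~Ivkin, J.~Nelson, Z.~Wang, and D.~P. Woodruff.
BPTree: an $\ell_2$ heavy hitters algorithm using constant memory.
In {\em PODS}, 2017.

\bibitem{bciw}
V.~Braverman, S.~R. Chestnut, N.~Ivkin, and D.~P. Woodruff.
Beating CountSketch for heavy hitters in insertion streams.
In {\em STOC}, 2016.

\bibitem{ck}
A.~Chakrabarti and S.~Kale.
Strong fooling sets for multi-player communication with applications to deterministic
estimation of stream statistics.
In {\em FOCS}, 2016.

\bibitem{fhqr}
D.~J. Foster, Y.~Han, J.~Qian, and A.~Rakhlin.
Online estimation via offline estimation: an information-theoretic framework.
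In {\em NeurIPS}, 2024.

\bibitem{ganguly}
S.~Ganguly.
Lower bounds on frequency estimation of data streams.
In {\em CSR}, 2008.

\bibitem{lifting}
E.~Gribelyuk, H.~Lin, D.~P. Woodruff, H.~Yu, and S.~Zhou.
Lifting linear sketches: optimal bounds and adversarial robustness.
arXiv:2503.19629, 2025.

\bibitem{hlw}
S.~Hoory, N.~Linial, and A.~Wigderson.
Expander graphs and their applications.
{\em Bull. Amer. Math. Soc.}, 43(4):439--561, 2006.

\bibitem{hty}
Z.~Huang, W.~M. Tai, and K.~Yi.
Tracking the frequency moments at all times.
arXiv:1412.1763, 2014.

\bibitem{jw}
R.~Jayaram and D.~P. Woodruff.
Towards optimal moment estimation in streaming and distributed models.
In {\em APPROX/RANDOM}, 2019.

\bibitem{jayram}
T.~S. Jayram.
Hellinger strikes back: a note on the multi-party information complexity of AND.
In {\em APPROX/RANDOM}, 2009.

\bibitem{kpw}
A.~Kamath, E.~Price, and D.~P. Woodruff.
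A simple proof of a new set disjointness with applications to data streams.
In {\em CCC}, 2021.

\bibitem{llwz}
Y.~Li, H.~Lin, D.~P. Woodruff, and Y.~Zhang.
Streaming algorithms with large approximation factors.
arXiv:2207.08075, 2022.

\bibitem{lnw}
Y.~Li, H.~L. Nguyen, and D.~P. Woodruff.
Turnstile streaming algorithms might as well be linear sketches.
In {\em STOC}, 2014.

\bibitem{swz}
W.~Swartworth, D.~P. Woodruff, and S.~Zhou.
High probability streaming lower bounds for $F_2$ estimation.
arXiv:2609.17286, 2026.

\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:rows}}
\label{app:rows}
We use three known facts.  In the first two, $\sigma\in\{\pm1\}^n$ is a vector of 4-wise
independent uniform signs, generated from $O(\log n)$ bits.
\begin{enumerate}
\item For $v\ne0$, we have $\|v\|/2\le|\ip\sigma v|\le4\|v\|$ with probability at least
$3/16-1/16=1/8$.  This follows from the Paley--Zygmund and Chebyshev inequalities, because
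$\E\ip\sigma v^2=\|v\|^2$ and $\E\ip\sigma v^4\le3\|v\|^4$.

\item There is a constant $C$ such that, for every chain with last element $v$ and every $\xi>0$,
$\Pr[\max_t|\ip\sigma{v^t}|>\xi\|v\|]\le C/\xi^2$.  This is the chaining inequality of
\cite{bciw,bptree}; see \cite[Theorem~5]{bdn}.

\item A walk on an explicit expander with normalized second singular value at most
$\zeta\le 1/2$ produces strings $Y_1,\dots,Y_K\in\{0,1\}^r$, each uniform, from a seed of
$O(r+K\log(1/\zeta))$ bits and within that much space.  For any $J\subseteq[K]$ and any sets
$B_j$ of density at most $\beta$, we have
$\Pr[Y_j\in B_j\text{ for all }j\in J]\le(\beta+\zeta)^{|J|}$ \cite[Section~3]{hlw}.  The sets may
differ, since any positive power of the transition matrix, restricted to $B_j\times B_{j'}$, has norm at
most $\beta+\zeta$.
\end{enumerate}

We first construct one vector $u$ that is good for any fixed chain with probability at least
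$1-2^{-b}$.  We may assume that the last element $v$ of the chain is nonzero.  Let $h=c_3b$ for a
large integer constant $c_3$.  Generate the seeds of sign vectors $\sigma^1,\dots,\sigma^h$ by a walk with
$\zeta=1/16$, choose independent uniform signs $s_1,\dots,s_h$, and set
\[
u=\sum_{i=1}^hs_i\,32^i\sigma^i .
\]
This uses $O(\log n+b)$ random bits, and the entries of $u$ are at most $2\cdot32^h$ in absolute value.

Call $i$ {\em useful} if $\|v\|/2\le|\ip{\sigma^i}v|\le4\|v\|$.  By Facts 1 and 3, the
probability of having fewer than $b+2$ useful indices is at most
$\binom h{b+1}(15/16)^{h-b-1}\le2^{-b-2}$, provided $c_3$ is large.  Suppose there are at least
$b+2$.  For useful $i$, the magnitude $32^i|\ip{\sigma^i}v|$ is at least $16\|v\|$, and it is at
least four times the magnitude for the previous useful index.  So changing the signs $s_i$ on any
nonempty set of useful indices changes $\ip uv$ by at least
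$2\cdot16(1-\frac13)\|v\|>2\|v\|$.  Once the other signs are fixed, at most one setting of the
useful signs gives $|\ip uv|<\|v\|$.  Altogether $\Pr[|\ip uv|<\|v\|]\le2^{-b-1}$.

Next apply Fact 2 to each $\sigma^i$ with $\xi^2=Ch2^{b+1}$.  Except with probability $2^{-b-1}$,
we get $\max_t|\ip u{v^t}|\le2\cdot32^h\xi\|v\|$, which is at most $2^{c_1b}\|v\|$ for a suitable
constant $c_1$.

Finally, generate the seeds of $u^1,\dots,u^K$ by a walk with $\zeta=2^{-b}$.  This takes
$O(\log n+Kb)$ bits.  By Fact 3, at least $K/8$ of the vectors fail to be good with probability at most
$2^K(2^{1-b})^{K/8}$, which is at most $2^{-Kb/16}$ for $b\ge18$. \qed

\section{Proof of Lemma \ref{lem:chains}}
\label{app:chains}
Let $\eta=10^{-4}$ and $\Delta_i=H^2(P_i(M_{i-1},\cdot),Q_i(M_{i-1},\cdot))$.  Note that
$\Delta_i$ is determined before step $i$.  Define a process $Q'$ that uses $Q_i$ in step $i$ if
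$\Delta_1+\dots+\Delta_i\le\eta$, and uses $P_i$ otherwise.

The affinity $\sum_x\sqrt{p(x)q(x)}$ of two distributions equals $1-H^2(p,q)/2$.  Along every path,
the product of the one-step affinities of $P$ and $Q'$ is therefore at least $1-\eta/2$.  By backward
induction on the steps, the affinity of the two path laws is at least the minimum of this product over
all paths.  Hence $\TV(P,Q')\le H(P,Q')\le\sqrt\eta$.

Let $G$ be the set of paths with $\sum_i\Delta_i\le\eta$.  The laws $Q$ and $Q'$ give the same
probability to each path in $G$, so
\[
1-\TV(P,Q)\ge\sum_{\omega\in G}\min\{P(\omega),Q'(\omega)\}\ge P(G)-\sqrt\eta .
\]
By Markov's inequality, $P(G)\ge1-\eta^{-1}\E_P\sum_i\Delta_i$, and the lemma follows. \qed

\end{document}
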